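# Local solutions of coupled matrix inequalities on networks of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly stable linear system that couples only nearby nodes of a network has a Lyapunov matrix that also couples only nearby nodes. We determine when this extends to coupled Lyapunov inequalities.

Consider a class of graphs of bounded degree, and any number of inequalities whose coefficients have bounded norm and bounded range. Assume that a matrix of bounded norm satisfies them with a fixed margin. We prove that a solution of bounded range always exists *if and only if* the class has Yu's property A. The same condition characterizes the existence of local common Lyapunov functions for uniformly quadratically stable systems, and of local stabilizing feedback for uniformly quadratically stabilizable systems. When it fails, every controller of a given range fails on some such system, even if the controller is nonlinear and has memory. The necessity proof uses the solution of the Kadison–Singer problem, and the number of inequalities in it grows with the range to be excluded.

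For margin $\epsilon$ and bounded degree, the required range is $O(1/\epsilon)$ on grids and planar graphs, and $O(\epsilon^{-1}\log m)$ on all graphs with $m$ nodes. The dependence on each parameter is optimal, and *two* inequalities can already force the logarithm. On grids we obtain an algorithm whose cost at fixed accuracy is linear in $m$, even when local uncertain parameters generate exponentially many inequalities.

**Key words:** linear matrix inequalities, common Lyapunov functions, distributed control, property A.

## 1 Introduction

### 1.1 Motivation

Vandenberghe and Boyd [22] argued that control theory can move from Lyapunov and Riccati equations to coupled inequalities without a large increase in cost. Their model problem is

$$\min \mathbf{Tr}\,EP,\qquad A_kPB_k+B_k^TPA_k^T+D_k\ge 0,\quad k=1,\dots,L,$$

and their benchmark is the cost of $L$ dense Lyapunov equations.

For a large network the benchmark is different. If the system is uniformly stable and each node interacts only with its neighbors, the solution of a Lyapunov equation is close to a matrix that links only nearby nodes. Similar results hold for Riccati equations. This locality makes it possible to store the solution, to compute it in linear time, and to implement the resulting controller with short-range communication. We ask whether locality survives the passage to inequalities.

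### 1.2 A typical problem

Consider the differential inclusion

$$\dot x=A(t)x,\qquad A(t)\in\mathbf{Co}\{A_1,\dots,A_L\},$$

on a graph with $m$ nodes, where each $A_k$ has norm at most one and couples only nearby nodes. An example in [22] is a chain of masses with $q$ uncertain springs, which gives $2^q$ matrices. Suppose that some matrix $P$, possibly dense, satisfies

$$\epsilon I\le P\le I,\qquad A_k^TP+PA_k\le-\epsilon I,\quad k=1,\dots,L. \tag{1}$$

Is there a common Lyapunov matrix that links only nodes within distance $R$, where $R$ is independent of $m$ and $L$?

For $L=1$ the answer is yes on every graph. For general $L$ we show that the answer, on graphs of bounded degree, is decided by a geometric condition known as property A. Grids, trees and planar graphs have this property, and expanders do not.

The obstruction affects controllers as well as certificates. Without property A there are, for every $R$, switched plants that a bounded linear gain stabilizes with a large margin, but that no controller of range $R$ stabilizes.

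### 1.3 A brief historical overview

Spatial decay for Lyapunov and Riccati equations has been proved for spatially invariant systems [2], for algebras of decaying matrices [14], for banded systems [8], and for linear-quadratic control on graphs [19]. For inequalities it is customary to impose a sparsity pattern on $P$ and accept some conservatism; see the survey [25]. Sufficient conditions for block-diagonal solutions are given in [21].

General semidefinite solvers, from [22] to the recent method of [20], process every listed inequality. With interval uncertainty there are exponentially many, and the problem is NP-hard [15]. The matrix cube relaxation [4] runs in polynomial time but loses a constant factor in the uncertainty level.

Property A was introduced by Yu [24] in work on the coarse Baum–Connes conjecture; see [23] for equivalent definitions. To our knowledge, its equivalence with the locality of coupled inequalities and of robust feedback is new. We borrow several techniques.

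- The sufficiency proof adapts the localization formula for Schrödinger operators [6] and the Schur multiplier arguments of coarse geometry [23]. Solving independently on windows is familiar from approximation schemes [1].
- Roe and Willett [17], building on Sako [18], showed that failure of property A produces *ghosts*: nearly local matrices of norm one with uniformly small entries. The first two steps of §A.3 are a finite-dimensional version of their argument. We combine it with the theorem of Marcus, Spielman and Srivastava [13].
- In operator algebras, Kavruk [10] studies when inequalities can be solved inside a subalgebra, and Ozawa [16] uses delocalized subspaces on expanders to construct operators that are not nearly local.
- The weights in §6.2 imitate the expansion proofs in [7, 9].

### 1.4 Outline

Section 2 states the main results. Section 3 constructs local solutions, and section 4 constructs the counterexamples. Section 5 gives the algorithm for grids. Section 6 shows that the range bounds are sharp. The longer proofs are in the appendix.

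### 1.5 Notation

- $G$ is a finite graph with $m$ nodes and degree at most $\Delta$. We write $v\sim w$ for adjacent nodes. Distances and diameters are measured in $G$.
- Each node carries a real Euclidean space, of any finite dimension. A matrix $M$ between direct sums of such spaces has blocks $M_{vw}$. It has *range at most $r$* if $M_{vw}=0$ whenever $v$ and $w$ are more than $r$ apart.
- A real function on the nodes is identified with the matrix that multiplies by it.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the trace norm, and $\|E\|_1=\sum_{v,w}\|E_{vw}\|_*$.
- $M[W]$ is the principal submatrix on a set $W$ of nodes. Inequalities between symmetric matrices are in the semidefinite order.
- Throughout, $r\ge1$ and $0<\epsilon\le1/2$.

## 2 Locality: general formulation

### 2.1 Inequalities on a graph

We allow several terms in each inequality:

$$F_k(P)=D_k+\sum_j\left(A_{kj}PB_{kj}+B_{kj}^TPA_{kj}^T\right),\quad k=1,\dots,L. \tag{2}$$

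Here $P$ and $D_k$ are symmetric, and the other coefficients may have rectangular blocks. We call (2) a *system of range $r$* if all its coefficients have range at most $r$ and

$$\|D_k\|\le1,\qquad \sum_j\|A_{kj}\|\,\|B_{kj}\|\le1,\quad k=1,\dots,L.$$

A *solution with margin $\epsilon$* is a symmetric $P$ with $\|P\|\le1$ and $F_k(P)\ge\epsilon I$ for all $k$.

Convex Riccati inequalities take this form after a Schur complement. Several matrix variables can be stored as sub-blocks of $P$.

### 2.2 Property A

An *$(\eta,R)$-partition* of $G$ is a finite family of real functions $\phi_i$ on the nodes, each with support of diameter at most $R$, such that

$$\sum_i\phi_i(v)^2=1\quad\text{for all }v,\qquad \sum_i(\phi_i(v)-\phi_i(w))^2\le\eta^2\quad\text{for all }v\sim w.$$

A class of graphs has *property A* if for every $\eta>0$ there is an $R$ such that every graph in the class has an $(\eta,R)$-partition. In other words, the graphs can be covered by slowly varying windows of bounded size.

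### 2.3 Main theorem

**Theorem 1** *Let $\mathcal G$ be a class of finite graphs of degree at most $\Delta$. The following statements are equivalent. In (b), (c) and (d), the number $R$ must be independent of the graph $G\in\mathcal G$, of $L$, and of the node dimensions.*

*(a) $\mathcal G$ has property A.*

*(b) For all $r,\epsilon$ there is an $R$ with the following property. Every system of range $r$ that has a solution with margin $\epsilon$ has a solution with margin $\epsilon/2$ and range at most $R$.*

*(c) For all $r,\epsilon$ there is an $R$ with the following property. If the $A_k$ have range at most $r$ and norm at most one, and (1) is feasible, then some $P>0$ of range at most $R$ satisfies $A_k^TP+PA_k<0$ for all $k$.*

*(d) For all $r,\epsilon$ there is an $R$ with the following property. Consider the switched plant*

$$x(t+1)=A_{k(t)}x(t)+B_{k(t)}u(t),$$

*where the $A_k,B_k$ have range at most $r$ and norm at most $1/\epsilon$. Suppose some $K$ and $Q$ satisfy*

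$$\|K\|\le1/\epsilon,\quad \epsilon I\le Q\le I,\quad (A_k+B_kK)Q(A_k+B_kK)^T\le(1-\epsilon)^2Q\quad\text{for all }k.$$

*Then some state feedback gain of range at most $R$ makes the plant exponentially stable under arbitrary switching.*

The proof is assembled in §A.1 from sections 3 and 4. The conclusions of (c) and (d) require no margin and no norm bound. The counterexamples therefore exclude all local solutions, however badly conditioned.

For comparison, (c) holds on every graph when $L=1$. Put $M=I+(\epsilon/2)A_1$. Then (1) gives $M^TPM\le(1-\epsilon^2/4)P$, so $\|M^n\|<1$ for some $n$ that depends only on $\epsilon$. The matrix $P'=\sum_{j=0}^{n-1}(M^j)^TM^j$ has range at most $2nr$ and satisfies $M^TP'M<P'$. Expanding this inequality gives $A_1^TP'+P'A_1<0$.

### 2.4 Range of the solution

By an *$s$-dimensional grid* we mean a box in $\mathbf Z^s$ with its nearest-neighbor edges.

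**Theorem 2** *Suppose a system of range $r$, on a graph with $m\ge2$ nodes and degree at most $\Delta$, has a solution with margin $\epsilon$. Then it has a solution with margin $\epsilon/2$ and range at most $C\epsilon^{-1}\log m$, where $C$ depends only on $\Delta$ and $r$.*

*For $s$-dimensional grids, and for graphs that exclude a fixed minor, the bound improves to $C/\epsilon$. In these cases $C$ also depends on $s$ or on the minor.*

The proof is in §A.2.

## 3 Local solutions via a partition of unity

Fix a system of range $r$, a symmetric cost matrix $E$ of range at most $r$, and an $(\eta,R)$-partition. Let $p(\epsilon)$ be the minimum of $\mathbf{Tr}\,EP$ over solutions with margin $\epsilon$, with $p(\epsilon)=\infty$ if there are none.

Let $W_i$ be the support of $\phi_i$. The $i$th *window problem* is

$$p_i=\min\ \mathbf{Tr}\,(\phi_iE\phi_iP_i),\qquad \|P_i\|\le1,\quad F_k(P_i)[W_i]\ge\epsilon I,\quad k=1,\dots,L. \tag{3}$$

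We may restrict $P_i$ to the nodes within distance $r$ of $W_i$. Every solution of the full system with margin $\epsilon$ is feasible for (3).

The window problems are independent of each other. The next theorem shows that their solutions can be combined even when they disagree on the overlaps.

**Theorem 3** *Suppose every ball of radius $r$ has at most $b$ nodes, and put $\gamma=br\eta$. If each $P_i$ is feasible for (3), then*

$$P=\sum_i\phi_iP_i\phi_i$$

*has norm at most one and range at most $R$, and $F_k(P)\ge(\epsilon-5\gamma)I$ for all $k$. Moreover,*

$$\mathbf{Tr}\,EP=\sum_i\mathbf{Tr}\,(\phi_iE\phi_iP_i),\qquad \sum_ip_i\le p(\epsilon)+\tfrac12\gamma^2\|E\|_1. \tag{4}$$

**Proof.** The map $Vx=(\phi_ix)_i$ is an isometry, and $P=V^T(\bigoplus_iP_i)V$. This gives the norm bound. The range bound follows from the diameters of the supports. We use the same letter $V$ for the corresponding isometry on any direct sum of node spaces.

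Put $\xi_v=(\phi_i(v))_i$. For a matrix $M$ of range at most $r$, let $\hat M=\bigoplus_iM$. The $(v,w)$ block of $\hat MV-VM$ is $(\xi_w-\xi_v)\otimes M_{vw}$, which has norm at most $r\eta\|M\|$. Each block row and block column has at most $b$ nonzero blocks. Hence

$$\|\hat MV-VM\|\le\gamma\|M\|.$$

Applying this to $A^T$, $B$ and $D$ gives

$$\Big\|APB-\sum_i\phi_iAP_iB\phi_i\Big\|\le2\gamma\|A\|\|B\|,\qquad \Big\|D-\sum_i\phi_iD\phi_i\Big\|\le\gamma\|D\|.$$

Thus $F_k(P)$ is within $5\gamma$ of $\sum_i\phi_iF_k(P_i)\phi_i$. The latter matrix is at least $\epsilon\sum_i\phi_i^2=\epsilon I$.

The identity in (4) is immediate. For the inequality, assume $p(\epsilon)<\infty$ and let $P^*$ attain it. Since $P^*$ is feasible in every window,

$$\sum_ip_i\le\mathbf{Tr}\,EP^*-\sum_{v,w}(1-\xi_v^T\xi_w)\,\mathbf{Tr}\,(E_{vw}P^*_{wv}).$$

Whenever $E_{vw}\ne0$, we have $1-\xi_v^T\xi_w=\frac12\|\xi_v-\xi_w\|^2\le\frac12\gamma^2$. □

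## 4 Counterexamples via hidden subspaces

When property A fails, we construct two nearly orthogonal subspaces that cannot be told apart locally.

A *sign matrix* is a diagonal matrix with entries $\pm1$. Given a coloring of the nodes, let $\mathcal F$ be the group of sign matrices that are constant on each color class. In this section every node has dimension one.

**Theorem 4** *Let $\mathcal G$ be a class of bounded degree without property A. There is an $r$ such that, for every $R$, some $G\in\mathcal G$ admits:*

1. *a coloring in which distinct nodes at distance at most $2R$ have different colors;*
2. *a matrix $H\ge0$ with $\|H\|=1$ and range at most $r$;*
3. *an orthogonal projection $\Pi$ that commutes with $\mathcal F$, and a sign matrix $h$, such that*

$$\|H(I-\Pi)\|\le0.01,\qquad\|\Pi h\Pi\|\le0.01. \tag{5}$$

The proof is in §A.3. The two subspaces are the images of $\Pi$ and $h\Pi h$. From (5),

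$$\|Hh\Pi\|=\|\Pi hH\|\le\|\Pi h\Pi\|+\|(I-\Pi)H\|\le0.02. \tag{6}$$

### 4.1 A system with no local Lyapunov matrix

Let $W_\pm$ be the set of nodes where $h=\pm1$. Since $H\ge0$, we have $\|H\|\le\|H[W_+]\|+\|H[W_-]\|$. Replacing $h$ by $-h$ if necessary, we may assume $\|H[W_+]\|\ge1/2$. Define

$$A_f=f(2hH-I)f,\qquad f\in\mathcal F.$$

These matrices have range at most $r$ and norm at most 3.

*A well-conditioned common Lyapunov matrix exists.* Let $S=\Pi+\frac18(I-\Pi)$. Then

$$ShHS^{-1}=\Pi hH\Pi+\tfrac18(I-\Pi)hH\Pi+8ShH(I-\Pi).$$

By (5) and (6), this has norm at most $0.02+0.125+0.08<1/4$. Since $S$ commutes with $\mathcal F$, the matrix $P=S^2$ satisfies

$$\tfrac1{64}I\le P\le I,\qquad A_f^TP+PA_f\le-P\quad\text{for all }f.$$

The matrices $A_f/3$ therefore satisfy (1) with $\epsilon=1/192$.

*No common Lyapunov matrix has range at most $R$.* Suppose $P>0$ is one. Then every $fPf$ is a strict Lyapunov matrix for $2hH-I$, and so is the average $\bar P$ of these matrices over $\mathcal F$.

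Averaging removes all entries between different colors. Distinct nodes of the same color are more than $R$ apart, so $\bar P$ is diagonal. We can therefore restrict the Lyapunov inequality to $W_+$, and conclude that $2H[W_+]-I$ is Hurwitz. But this matrix has a nonnegative eigenvalue, a contradiction.

### 4.2 A plant with no local controller

For $f\in\mathcal F$ and $j\in\{0,1\}$, write $g=fh^j$ and $\sigma=(-1)^j$. The plant has one mode for each ordered pair $(f,j)$, $(f',j')$:

$$x(t+1)=2g'Hg\,\big(x(t)+\sigma u(t)\big). \tag{7}$$

Its coefficients have range at most $r$ and norm 2.

*A bounded gain stabilizes the plant.* Take $K=h\Pi h-\Pi$. This matrix has norm at most one, commutes with $\mathcal F$, and satisfies $hK=-Kh$. Hence $g(I+\sigma K)=(I+K)g$. By (5) and (6), every closed-loop matrix has norm

$$2\|H(I+K)\|\le2\|H(I-\Pi)\|+2\|Hh\Pi\|\le0.06.$$

The hypothesis of (d) holds with $Q=I$ and $\epsilon=1/2$.

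*No controller of range $R$ stabilizes the plant.* We allow $u_v(t)$ to be any function of time, of all earlier states of the entire network, and of the current states within distance $R$ of $v$. This includes nonlinear controllers with memory.

Choose a unit vector $z$ with $Hz=z$. Draw the pairs $(f_t,j_t)$ independently and uniformly. Start at $x(0)=g_0z$, and at time $t$ use the mode with $g=g_t$, $\sigma=\sigma_t$ and $g'=g_{t+1}$. Then $y(t)=g_tx(t)$ satisfies

$$y(0)=z,\qquad y(t+1)=2H\big(y(t)+\sigma_tg_tu(t)\big).$$

Condition on the draws before time $t$. They determine $y(t)$ and all earlier states. Thus $(g_tu(t))_v$ depends on the current draw only through the restriction of $g_t$ to the ball of radius $R$ around $v$.

The nodes of this ball have distinct colors. The restriction of $g_t$ is therefore uniformly distributed for either value of $\sigma_t$, and so is independent of $\sigma_t$. It follows that $\sigma_tg_tu(t)$ has conditional mean zero, and

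$$\mathbf E\,y(t)=2^tz.$$

For every $t$, some unit initial state and some switching sequence thus give $\|x(t)\|\ge2^t$.

## 5 Algorithm for grids

We say that a system has *local parameters* if:

- its inequalities are indexed by $\delta\in\{-1,1\}^q$;
- each parameter is attached to a node, with a bounded number per node;
- each coefficient block $(v,w)$ is given by a table that involves only the parameters within distance $r$ of $v$.

Uncertain springs in a chain are of this kind. The number of inequalities can be exponential in $m$, but each window sees only a bounded number of different ones.

**Theorem 5** *Consider a system of range $r$ on an $s$-dimensional grid, with a cost matrix $E$ of range at most $r$. Assume that $r$, $s$, the node dimensions and the number of terms in (2) are bounded. There is an algorithm that either correctly reports $p(\epsilon)=\infty$, or returns a solution $P$ with margin $\epsilon/2$, range $O(1/\epsilon)$, and*

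$$\mathbf{Tr}\,EP\le p(\epsilon)+\epsilon\|E\|_1.$$

*It takes $mL\,\epsilon^{-O(1)}$ operations for $L$ listed inequalities, and $m\,2^{O(\epsilon^{-s})}$ operations for a system with local parameters.*

Operations are real arithmetic, comparisons and square roots. The algorithm has three steps.

1. Form the partition of §A.2, with $\gamma\le\epsilon/20$.
2. Solve the window problems approximately and independently.
3. Return $P=\sum_i\phi_iP_i\phi_i$.

The details are in §A.4. The bound is useful when the margin does not shrink with $m$. A long chain anchored at only one end has slow modes, so it does not meet this requirement.

Sparsity alone does not give such an algorithm unless P = NP.

**Theorem 6** *There are constants $\Delta$ and $\epsilon>0$ for which the following problem is NP-hard. We are given matrices $A(\delta)$ of range one and norm at most one, with local parameters, on a graph of degree at most $\Delta$ with one state per node. We must distinguish the case that $A(\delta)^T+A(\delta)\le-\epsilon I$ for all $\delta$ from the case that some $A(\delta)$ is not Hurwitz.*

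The proof is in §A.5.

## 6 Some extremal examples

### 6.1 A family of problems on a path

Take the path with nodes $-n,\dots,n$, where $n=\lceil1/\epsilon\rceil$, and let $S$ be the shift matrix. Consider the inequalities

$$\begin{bmatrix}\epsilon I&SP-PS^T\\ PS^T-SP&\epsilon I\end{bmatrix}\ge0,\qquad (P_{00}-1)e_0e_0^T+\epsilon I\ge0.$$

After division by two they form a system of range one. The matrix with $P_{j,-j}=1$ and zeros elsewhere is a solution with margin $\epsilon/2$.

Every feasible $P$ has $P_{00}\ge1-\epsilon$ and $|P_{j,-j}-P_{j+1,-j-1}|\le\epsilon$. Hence $P_{j,-j}>0$ for $0\le j\le n-2$, and the range of $P$ is at least $2/\epsilon-4$. The dependence on $\epsilon$ in Theorem 2 is therefore optimal.

### 6.2 A family of problems with two inequalities

In section 4 the number of modes grows with $R$. On suitable graphs two modes suffice, and they show that the dependence on $m$ in Theorem 2 is also optimal.

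**Theorem 7** *There are graphs of degree at most 10, with arbitrarily many nodes $m$ and six states per node, and matrices $A_1,A_2$ of range one and norm at most 4, with the following properties.*

1. *Some $P>0$ with condition number at most 2 satisfies $A_k^TP+PA_k\le-P/150$ for $k=1,2$.*
2. *Every $P>0$ with $A_k^TP+PA_k\le0$ for $k=1,2$ has range at least $\frac16\log_2m-4$.*

We give the construction here and the proof in §A.6.

*The graph.* Let $n\ge5$, and let $U$ be the additive group $(\mathbf F_2[t]/(t^n))^2$. Let $e_1,e_2,e_3$ be the nonzero vectors of $\mathbf F_2^2$. Let $N_j$ be the $2\times2$ matrix over $\mathbf F_2$ whose kernel and image are both spanned by $e_j$. The matrices $T_j=I+tN_j$ are involutions, and they all fix $z=t^{n-1}e_1$.

Let $\Gamma$ be the group generated by the $T_j$. Let $U_0$ be the eight-element subgroup of $U$ generated by $\mathbf F_2^2$ and $z$. The nodes are the pairs $(u,q)\in U\times\Gamma$, with edges

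$$(u,q)\sim(u+u_0,q)\quad(0\ne u_0\in U_0),\qquad (u,q)\sim(T_ju,T_jq).$$

The degree is at most 10, and $4^n\le m\le64^n$.

*The matrices.* Let $Z_j$ be the symmetric permutation matrix of the map $(u,q)\mapsto(T_ju,T_jq)$. Let $\chi_0$ be the character of $U_0$ that equals 1 on $\mathbf F_2^2$ and $-1$ at $z$. Define the projection $C$ by

$$(Cx)(u,q)=\tfrac18\sum_{u_0\in U_0}\chi_0(u_0)\,x(u+u_0,q).$$

The state consists of vectors $x_j,y_j\in\mathbf R^m$, $j=1,2,3$. With $a=0.35$ and $\nu=1/300$, the two modes are

$$\begin{aligned}
A_1:&\quad \dot x_j=-\nu x_j+jZ_jy_j, &&\dot y_j=-\nu y_j-jZ_jx_j,\\
A_2:&\quad \dot x_j=-x_j, &&\dot y_j=-y_j+2aC(x_1+x_2+x_3).
\end{aligned}$$

The first is a collection of lightly damped oscillators. The second is a stable feedforward filter.

## 7 Conclusions

### 7.1 Equations and inequalities

On bounded-degree networks with property A, coupled inequalities with a fixed margin are as local as equations, in the sense that the range need not grow with the network. A sparsity pattern of sufficient range then costs an arbitrarily small part of the margin, uniformly in the number of models. On every other class of bounded degree this fails, both for Lyapunov functions and for feedback.

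### 7.2 Possible extensions

Theorem 1 allows any number of inequalities. Theorem 7 shows that some geometric assumption is needed for $L=2$, but we do not know the exact condition for a fixed $L\ge2$.

Our lower bounds concern range. They do not exclude sparse solutions that use long links. We also do not know whether the exponential dependence on $1/\epsilon$ in Theorem 5 is necessary for chains.

## References

[1] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs", Journal of the ACM 41 (1994).

[2] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems", IEEE Transactions on Automatic Control 47 (2002).

[3] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications", Proceedings of FOCS (1996).

[4] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty", SIAM Journal on Optimization 12 (2002).

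[5] P. Berman and M. Karpinski, "On some tighter inapproximability results", Proceedings of ICALP (1999).

[6] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, Schrödinger Operators (Springer, 1987).

[7] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators", Journal of Computer and System Sciences 22 (1981).

[8] A. Haber and M. Verhaegen, "Sparse solution of the Lyapunov equation for large-scale interconnected systems", Automatica 73 (2016).

[9] S. Jimbo and A. Maruoka, "Expanders obtained from affine transformations", Combinatorica 7 (1987).

[10] A. S. Kavruk, "The weak expectation property and Riesz interpolation", arXiv:1201.5414 (2012).

[11] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow", Proceedings of STOC (1993).

[12] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions", Inventiones Mathematicae 160 (2005).

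[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem", Annals of Mathematics 182 (2015).

[14] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems", SIAM Journal on Control and Optimization 55 (2017).

[15] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis", Mathematics of Control, Signals, and Systems 6 (1993).

[16] N. Ozawa, "Embeddings of matrix algebras into uniform Roe algebras and quasi-local algebras", arXiv:2310.03677 (2023).

[17] J. Roe and R. Willett, "Ghostbusting and property A", Journal of Functional Analysis 266 (2014).

[18] H. Sako, "Property A and the operator norm localization property for discrete metric spaces", Journal für die reine und angewandte Mathematik 690 (2014).

[19] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems", SIAM Journal on Control and Optimization 61 (2023).

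[20] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming", arXiv:2611.30757 (2026).

[21] A. Sootla, Y. Zheng, and A. Papachristodoulou, "On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities", arXiv:1910.02469 (2019).

[22] L. Vandenberghe and S. Boyd, "A primal-dual potential reduction method for problems involving matrix inequalities", Mathematical Programming 69 (1995).

[23] R. Willett, "Some notes on property A", in: Limits of Graphs in Group Theory and Computer Science (EPFL Press, 2009).

[24] G. Yu, "The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space", Inventiones Mathematicae 139 (2000).

[25] Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, "Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization", Annual Reviews in Control 52 (2021).

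## A Proofs

### A.1 Proof of Theorem 1

*(a) implies (b).* Take $b=(\Delta+1)^r$ and $\eta=\epsilon/(10br)$. Apply Theorem 3 with every $P_i$ equal to the given solution.

*(b) implies (c).* Apply (b) to the maps $P\mapsto P$ and $P\mapsto-A_k^TP-PA_k$.

*(b) implies (d).* The hypothesis gives $\|Q^{-1/2}(A_k+B_kK)Q^{1/2}\|\le1-\epsilon$. With $Y=KQ$, it follows that

$$\begin{bmatrix}Q&A_kQ+B_kY\\(A_kQ+B_kY)^T&Q\end{bmatrix}\ge\epsilon\begin{bmatrix}Q&0\\0&Q\end{bmatrix}\ge\epsilon^2I. \tag{8}$$

The left side has the form (2) in the variable $P=\begin{bmatrix}Q&Y^T\\Y&0\end{bmatrix}$. It meets our normalization after the variable and the inequalities are scaled by factors that depend only on $\epsilon$.

By (b) there are $Q',Y'$, of norm at most one and range at most $R'$, for which the left side of (8) is at least $\epsilon'I$. Here $\epsilon'>0$ depends only on $\epsilon$, and $R'$ depends only on $\mathcal G$, $r$ and $\epsilon$. In particular $\epsilon'I\le Q'\le I$.

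Choose $n$ with $(1-\epsilon')^n\le\epsilon\epsilon'/2$, and put

$$K'=Y'\sum_{j=0}^{n-1}(I-Q')^j.$$

This gain has range at most $nR'$, and $\|K'Q'-Y'\|\le\epsilon\epsilon'/2$. So the left side of (8), evaluated at $(Q',K'Q')$, is at least $(\epsilon'/2)I$. Since $Q'\le I$, we obtain

$$\|Q'^{-1/2}(A_k+B_kK')Q'^{1/2}\|\le1-\epsilon'/2\quad\text{for all }k.$$

This proves exponential stability under arbitrary switching.

*Each of (c) and (d) implies (a).* If (a) fails, §4.1 contradicts (c) and §4.2 contradicts (d). In both constructions $r$ and $\epsilon$ are independent of $R$. □

### A.2 Proof of Theorem 2

By Theorem 3, it suffices to construct, for each positive integer $\rho$, a $(2/\rho,R)$-partition with $R=O(\rho\log m)$ in general and $R=O(\rho)$ in the special cases.

We first note a normalization step. Nonzero vectors satisfy

$$\left\|\frac{\xi}{\|\xi\|}-\frac{\xi'}{\|\xi'\|}\right\|^2\le\frac{\|\xi-\xi'\|^2}{\|\xi\|\|\xi'\|}.$$

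It is therefore enough to find functions $\phi_i$, with the required supports, whose vectors $\xi_v=(\phi_i(v))_i$ satisfy

$$\|\xi_v\|^2\ge1/2,\qquad \|\xi_v-\xi_w\|^2\le2/\rho^2\quad\text{for }v\sim w. \tag{9}$$

On a path, the functions $\phi_i(v)=\max\{0,1-|v/\rho-i|\}$ satisfy (9). On a grid, take products of the normalized functions over the $s$ coordinates. An edge changes only one coordinate, so this is a $(2/\rho,2s\rho)$-partition.

For the other cases we use padded decompositions [3, 11], as in [12]. The result we need is the following. Every graph has a random partition into sets of diameter $O(\rho\log m)$ such that each ball of radius $\rho$ lies in a single part with probability at least $1/2$. If a fixed minor is excluded, the diameter can be taken to be $O(\rho)$.

For an outcome $\omega$ of probability $\pi_\omega$, and a part $W$ of that outcome, put

$$\phi_{\omega,W}(v)=\sqrt{\pi_\omega}\,\min\{1,\mathrm{dist}(v,W^c)/\rho\}.$$

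The padding property gives the first inequality in (9). For an edge $v\sim w$ and a fixed $\omega$, at most two parts contribute to $\xi_v-\xi_w$. Each contributes an entry of size at most $\sqrt{\pi_\omega}/\rho$. This gives the second inequality. □

### A.3 Proof of Theorem 4

We use the following case of [13, Corollary 1.5].

**Lemma 1** *If vectors $a_v$ satisfy $\sum_va_va_v^T=I$ and $\|a_v\|^2\le\tau$, then the indices can be split into two sets, on each of which $\|\sum a_va_v^T\|\le(1/\sqrt2+\sqrt\tau)^2$.*

Since property A fails, there is an $\eta>0$ such that, for every positive integer $t$, some $G\in\mathcal G$ has no $(\eta,2t)$-partition. We work with this graph and choose $t$ at the end. Put

$$\alpha=\eta^2/4,\qquad \kappa=1-\frac1{2(3\Delta/\alpha+2)},\qquad\theta=1/200.$$

Fix an integer $r$ with $\kappa^{r/2}\le\theta$. It depends on neither $t$ nor $R$.

*Step 1: a matrix whose norm cannot be seen locally.* Call a function *small* if its support has diameter at most $2t$. For a small $\phi$, define a vector $c(\phi)$ by

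$$c(\phi)_v=\alpha\phi(v)^2-\sum_{w\sim v}(\phi(v)-\phi(w))^2.$$

Suppose a finite sum $\sum_ic(\phi_i)$ were positive in every entry. The vectors $\xi_v=(\phi_i(v))_i$ would be nonzero, and would satisfy $\|\xi_v-\xi_w\|\le(\eta/2)\|\xi_v\|$ on every edge. Normalizing them would give an $(\eta,2t)$-partition, which does not exist.

These finite sums form a convex cone, so we can separate them from the open positive orthant. We obtain a nonzero vector $\mu\ge0$ such that every small $\phi$ satisfies

$$\mathcal E(\phi):=\sum_v\mu_v\sum_{w\sim v}(\phi(v)-\phi(w))^2\ge\alpha\sum_v\mu_v\phi(v)^2. \tag{10}$$

The form $\mathcal E$ is the Laplacian form with edge weights $\mu_v+\mu_w$. Let $d_v=\sum_{w\sim v}(\mu_v+\mu_w)$ be the weighted degrees. They are not all zero, as (10) shows when applied to the indicator of a node with $\mu_v>0$.

Using $\phi(w)^2\le2\phi(v)^2+2(\phi(v)-\phi(w))^2$ and (10), we find that every small $\phi$ satisfies

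$$\sum_vd_v\phi(v)^2=\sum_v\mu_v\sum_{w\sim v}\big(\phi(v)^2+\phi(w)^2\big)\le(3\Delta/\alpha+2)\,\mathcal E(\phi). \tag{11}$$

For a vector $x$, put $\phi(v)=x_v/\sqrt{d_v}$ where $d_v>0$, and $\phi(v)=0$ elsewhere. Define a symmetric matrix $T$ by

$$x^TTx=\sum_vd_v\phi(v)^2-\tfrac12\mathcal E(\phi).$$

This matrix has range at most one, and $0\le T\le I$. Taking $x_v=\sqrt{d_v}$ shows that $\|T\|=1$. By (11), however, $\|T[W]\|\le\kappa$ for every ball $W$ of radius $t$. A walk of length $t$ stays in the ball of radius $t$ around its starting point, so

$$(T^t)_{vv}\le\kappa^t\quad\text{for every }v.$$

*Step 2: a projection with small diagonal.* Let $H=T^r$, and let $\Pi_0$ be the spectral projection of $T$ for the eigenvalues above $\sqrt\kappa$. Then $H\ge0$, $\|H\|=1$, and $H$ has range at most $r$. By the choice of $r$, and because $\Pi_0\le\kappa^{-t/2}T^t$,

$$\|H(I-\Pi_0)\|\le\theta,\qquad(\Pi_0)_{vv}\le\kappa^{t/2}.$$

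*Step 3: invariance under $\mathcal F$.* Greedy coloring gives the required coloring with at most $J=(\Delta+1)^{2R}$ colors. Let $I_c$ be the coordinate projection on color $c$, and put

$$M=\sum_cI_c\Pi_0I_c.$$

This matrix commutes with $\mathcal F$ and has the same diagonal as $\Pi_0$. The Cauchy–Schwarz inequality gives $\Pi_0\le JM$.

Let $\Pi$ be the spectral projection of $M$ for the eigenvalues above $\theta^2/J$. It commutes with $\mathcal F$, and

$$\|\Pi_0(I-\Pi)\|^2\le J\|(I-\Pi)M(I-\Pi)\|\le\theta^2.$$

Consequently

$$\|H(I-\Pi)\|\le\|H(I-\Pi_0)\|+\|\Pi_0(I-\Pi)\|\le2\theta=0.01.$$

Also $\Pi\le(J/\theta^2)M$, so every diagonal entry of $\Pi$ is at most $\tau=J\kappa^{t/2}/\theta^2$.

*Step 4: the signs.* Apply Lemma 1 to the columns of $\Pi$, regarded as vectors in the image of $\Pi$. Let $h$ be 1 on one of the two sets and $-1$ on the other. If $M_+$ and $M_-$ are the two partial sums, then

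$$\Pi h\Pi=2M_+-\Pi=\Pi-2M_-.$$

The first expression bounds $\Pi h\Pi$ from above and the second from below. Together they give $\|\Pi h\Pi\|\le2\sqrt{2\tau}+2\tau$. Since $J$ is independent of $t$, this is at most $0.01$ for large $t$. □

### A.4 Proof of Theorem 5

Use the grid partition of §A.2, with $\rho=O(1/\epsilon)$ chosen so that $\gamma\le\epsilon/20$. There are at most $2^sm$ nonempty windows, each with $O(\epsilon^{-s})$ nodes. With local parameters, each window problem involves $O(\epsilon^{-s})$ parameters, and hence $2^{O(\epsilon^{-s})}$ distinct inequalities.

Suppose window $i$ is feasible, with optimal solution $P_i^*$. Consider the symmetric matrices

$$(1-\epsilon/16)P_i^*+(\epsilon/16)X,\qquad\|X\|\le1.$$

They have norm at most one and are within $\epsilon/8$ of $P_i^*$. They therefore have margin at least $3\epsilon/4$ on the window, and cost at most $p_i+(\epsilon/8)\|\phi_iE\phi_i\|_*$.

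This set contains a Frobenius ball of radius $\epsilon/16$. The ellipsoid method with objective cuts therefore finds a matrix with the same norm, margin and cost guarantees in $\epsilon^{-O(1)}$ iterations. Each iteration checks the inequalities of the window by symmetric elimination. If the method finds no matrix with margin $3\epsilon/4$, then (3) is infeasible and $p(\epsilon)=\infty$.

Otherwise, combine the computed matrices. Theorem 3, used with margin $3\epsilon/4$, gives a solution with margin $\epsilon/2$. Since $\sum_i|\phi_i(v)\phi_i(w)|\le1$, we have $\sum_i\|\phi_iE\phi_i\|_*\le\|E\|_1$. By (4), the cost is at most

$$p(\epsilon)+(\gamma^2/2+\epsilon/8)\|E\|_1\le p(\epsilon)+\epsilon\|E\|_1.$$

Summing the work over the windows gives both operation counts. □

### A.5 Proof of Theorem 6

By [5], there are constants $c_1<c_2$ for which it is NP-hard to decide whether the maximum cut of a cubic graph contains a fraction $c\le c_1$ or a fraction $c\ge c_2$ of the edges. Given such a graph on $n$ nodes, take $n$ disjoint copies, so that $m=n^2$. Let $C$ be one sixth of the Laplacian. Then $0\le C\le I$, and $c$ is the maximum of $y^TCy$ over vectors with entries $\pm m^{-1/2}$.

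On the same $m$ nodes, let $X$ be the normalized adjacency matrix of the 8-regular expander of [7, 9]. Its spectral gap is at least an absolute constant $g>0$. Form $X(\delta)$ by giving each nonzero pair $X_{vw}=X_{wv}$ its own sign. Put $\beta=g(c_2-c_1)/4$. Writing $|x|$ for the entrywise absolute value, we have

$$\lambda:=\max_\delta\lambda_{\max}(X(\delta)+\beta C)=\max_{\|x\|=1}\big(|x|^TX|x|+\beta x^TCx\big).$$

A maximum cut shows that $\lambda\ge1+\beta c$.

For an upper bound, let $y$ have entries $\pm m^{-1/2}$ with the signs of $x$, and put $e=\|x-y\|$. The inner product of $|x|$ with the constant unit vector is $1-e^2/2\ge0$. Hence $|x|^TX|x|\le1-ge^2/2$. Also $x^TCx\le c+2e$. Maximizing over $e$ gives

$$\lambda\le1+\beta c+2\beta^2/g=1+\beta c+\beta(c_2-c_1)/2.$$

Let $A(\delta)$ be the symmetric matrix $X(\delta)+\beta C-(1+\beta c_2)I$, divided by $2+2\beta$. If $c\le c_1$, all these matrices are negative definite with a fixed margin. If $c\ge c_2$, one of them has a nonnegative eigenvalue. □

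### A.6 Proof of Theorem 7

For a character $\chi:U\to\{-1,1\}$ and $q\in\Gamma$, let $\psi_{\chi,q}$ be the vector that equals $\chi(u)/\sqrt{|U|}$ at $(u,q)$ and vanishes outside $U\times\{q\}$. These vectors form an orthonormal basis. Writing $\chi T_j$ for composition, we have

$$Z_j\psi_{\chi,q}=\psi_{\chi T_j,\,T_jq}.$$

Call $\chi$ *active* if it extends $\chi_0$. The matrix $C$ projects on the span of the basis vectors with active characters.

If $\chi(z)=-1$, define the *level* $\ell(\chi)$ as the least $i$ for which $\chi$ is nontrivial on $t^i\mathbf F_2^2$. Active characters have level at least one.

**Lemma 2** *If $\chi$ is active, then $\ell(\chi T_j)\ge\ell(\chi)-1$ for all $j$, with equality for exactly two values of $j$.*

**Proof.** The levels are defined because $T_jz=z$. Put $\ell=\ell(\chi)$. For $e\in\mathbf F_2^2$,

$$(\chi T_j)(t^ie)=\chi(t^ie)\,\chi(t^{i+1}N_je).$$

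This equals 1 when $i<\ell-1$. For $i=\ell-1$ it is nontrivial exactly when $\chi(t^\ell e_j)=-1$. A nontrivial character of $\mathbf F_2^2$ equals $-1$ on exactly two of the three nonzero vectors. □

Write $A_1=-\nu I+\Omega$ and $A_2=-I+2W$. Then $\Omega$ is skew-symmetric with norm 3, while $W^2=0$ and $\|W\|=3a$. Both modes have range one and norm at most 4.

**Proof of part 1.** Put $\omega_j(\chi)=\sqrt2$ if $T_j$ lowers the level of $\chi$, and $\omega_j(\chi)=1/\sqrt2$ if it raises the level. In all other cases, including $\chi(z)=1$, put $\omega_j(\chi)=1$.

Let $X_j$ be the matrix with eigenvectors $\psi_{\chi,q}$ and eigenvalues $\omega_j(\chi)$. Since $T_j$ is an involution, $Z_jX_jZ_j=X_j^{-1}$. By Lemma 2,

$$\sum_j\omega_j(\chi)^{-1}\le\frac2{\sqrt2}+\sqrt2=\sqrt8\quad\text{for active }\chi. \tag{12}$$

Let $P$ be the matrix of the quadratic form $V=V_x+V_y$, where

$$V_x=\sum_jx_j^TX_jx_j,\qquad V_y=\sum_jy_j^TX_j^{-1}y_j.$$

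Its condition number is at most 2. In the first mode the cross terms cancel, because $X_jZ_j=Z_jX_j^{-1}$. Thus $\dot V=-2\nu V=-V/150$.

For the second mode, put $s=C(x_1+x_2+x_3)$. In each active coordinate, Cauchy–Schwarz and (12) give $\|s\|^2\le\sqrt8\,V_x$ after summation. Using (12) again gives $\sum_js^TX_j^{-1}s\le8V_x$. Therefore

$$\dot V=-2V+4a\sum_jy_j^TX_j^{-1}s\le-2V+4a\sqrt{8V_xV_y}\le-2(1-\sqrt8\,a)V\le-V/150.$$

**Proof of part 2.** Suppose $P>0$ satisfies both inequalities and has range at most $n-5$.

*The first mode.* The orthogonal matrix $O(s)=e^{s\Omega}$ has period $2\pi$. It has range at most one, since its blocks are $\cos(js)I$ and $\pm\sin(js)Z_j$.

The first inequality gives $e^{-2\nu s}O(s)^TPO(s)\le P$ for $s\ge0$. Put $\lambda=e^{4\pi\nu}$. By periodicity, $O(s)^TPO(s)\le\lambda P$ for all real $s$. Applying this at $-s$ also gives $P\le\lambda O(s)^TPO(s)$.

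Let $\bar P$ be the average of $O(s)^TPO(s)$ over a period. Then

$$\lambda^{-1}P\le\bar P\le\lambda P,$$

and $\bar P$ has range at most $n-3$. It commutes with $\Omega$, and hence with $\Omega^2$, which equals $-j^2I$ on the pair $(x_j,y_j)$. So $\bar P$ has no blocks between different values of $j$. If $Y_j$ is its $(x_j,x_j)$ block, commutation with $\Omega$ shows that its $(y_j,y_j)$ block is $Z_jY_jZ_j$.

*The second mode.* We have $A_2(I+W)=W-I$. A congruence with $I+W$ therefore turns the second inequality into $W^TPW\le P$. It follows that

$$W^T\bar PW\le\lambda^2\bar P.$$

Choose an active $\chi$ of level $n-1$. Evaluate the last inequality at $x_1=x_2=x_3=\psi_{\chi,q}$ and $y=0$, and sum over $q$. This gives

$$9a^2\sum_j\pi_j(\chi T_j)\le\lambda^2\sum_j\pi_j(\chi), \tag{13}$$

where, for any character $\chi'$,

$$\pi_j(\chi')=\sum_q\psi_{\chi',q}^TY_j\psi_{\chi',q}=\frac1{|U|}\sum_{q,u,u'}\chi'(u+u')\,(Y_j)_{(u,q),(u',q)}>0.$$

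*The two characters agree locally.* A nonzero term in this sum comes from nodes $(u,q)$ and $(u',q)$ joined by a path of length at most $n-3$. The path acts on the first coordinate by an affine map. Its linear part is the identity, because the second coordinate returns to $q$.

Thus $u+u'$ is a sum of elements of $U_0$, each multiplied by at most $n-3$ of the matrices $T_j$. Each $T_j$ fixes $z$ and raises degrees by at most one. So $u+u'$ is a polynomial vector of degree at most $n-3$, possibly plus $z$.

By Lemma 2, both $\chi$ and $\chi T_j$ equal 1 on polynomial vectors of degree at most $n-3$. Both equal $-1$ at $z$. Hence $\pi_j(\chi T_j)=\pi_j(\chi)$, and (13) reduces to

$$1.1025=9a^2\le e^{8\pi/300}<1.09,$$

which is false. The range of $P$ is therefore at least $n-4\ge\frac16\log_2m-4$. □
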